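\documentclass[11pt]{article}

\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sample Complexity Bound\\ for the 1-Wasserstein Distance under Invariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
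A distribution with known symmetries can be learned from fewer samples than a general one. Tahmasebi and Jegelka quantified this for a Lie group $G$ acting on a compact manifold $\calM$: an invariant measure can be estimated from $n$ samples at the 1-Wasserstein rate $(\vol(\calM/G)/n)^{1/d}$, where $d=\dim(\calM/G)\ge3$. We give an elementary proof with two steps: (1) the sampling error is bounded by repeatedly merging two light, nearby cells of a partition; (2) a volume count shows that two such cells always exist. The proof needs no spectral theory, entropy bound for function classes, or curvature comparison. It covers all invariant measures, including those on singular orbits, and gives the explicit leading constant $28\sqrt d$. A lower-order term depends on the action, and we show that no estimator can avoid such a term.
\end{abstract}

\section{Introduction}

The 1-Wasserstein distance is a standard way to compare a learned distribution with the true one. In dimension $m\ge3$, the worst-case error after $n$ samples is of order $n^{-1/m}$, so it is important to use whatever structure the data have. Symmetry is a common kind of structure: the law of a point cloud, for instance, often does not change when the points are relabeled or rotated.

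\citet[Theorem 1]{tj24} measured the benefit of symmetry in great generality. For a Lie group $G$ acting on a compact manifold $\calM$, they gave an estimator $\tilde\mu$ of an arbitrary $G$-invariant probability measure $\mu$ with
\begin{align}\label{eq:rate}
\E[W_1(\mu,\tilde\mu)]\lesssim\Big(\frac{\vol(\calM/G)}{n}\Big)^{1/d},\qquad d=\dim(\calM/G)\ge3,
\end{align}
where the implied constant depends only on $\calM$. Thus the dimension of the quotient sets the exponent, and its volume rescales the sample size. Their argument smooths the measure by heat flow, passes to a negative Sobolev norm, and applies a local Weyl law for invariant eigenfunctions.

In this paper, we derive \eqref{eq:rate} from the pigeonhole principle. Split the quotient into at most $n$ small cells, each represented by a point. When $k$ cells remain, more than half of them have mass at most $2/k$, and two of these have representatives at distance of order $(\vol(\calM/G)/k)^{1/d}$. Merging the two costs this distance times the sampling fluctuation of one cell, which is at most $\sqrt{2/(kn)}$. The sum of these costs over $k\le n$ is \eqref{eq:rate}. Table~\ref{tab} compares this argument with the other routes that we know.

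\begin{table}[t]
\caption{Ingredients of the different proofs.}\label{tab}
\vspace{0.1in}
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.33\textwidth}p{0.33\textwidth}}
\toprule
Route & Sampling error & Size of the quotient\\
\midrule
\citet{tj24} & Heat flow, Brownian coupling, Sobolev duality & Invariant local Weyl law\\
\citet{chen23} (Euclidean domains) & Dudley's integral, entropy of Lipschitz functions & Covering growth of a fundamental domain\\
General theorems (Section~\ref{sec:related}) & Multiscale partitions, transport on a tree & Structure theory of Alexandrov spaces\\
This paper & One merging step, repeated & Disjoint balls and one exponential map\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows:
\begin{itemize}
\item We prove \eqref{eq:rate} from two short lemmas, with an explicit constant and an estimator that has no tuning parameter (Theorem~\ref{thm:main}). Beyond textbook Riemannian geometry, we use only the principal orbit theorem, which is already needed to define $d$ and $\vol(\calM/G)$.
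\item We make the meaning of $\lesssim$ precise. A constant depending only on $\calM$ works once $n$ exceeds a threshold determined by the action, and a constant depending on the action works for all $n$. No estimator achieves a constant that is uniform over both all actions and all $n$ (Example~\ref{ex:torus}).
\end{itemize}

\section{Related Work}\label{sec:related}

Averaging over the group reduces the test functions in $W_1$ to invariant ones. We take this reduction, and the resulting estimator, from \citet{birrell22} and \citet{chen23}. The latter work is the closest to ours. It treats finite groups acting on bounded Euclidean sets and, in its 2024 revision, infinite groups as well. There the dimension is defined through the covering numbers of a fundamental domain, and the error is bounded by Dudley's entropy integral for Lipschitz functions.

The spectral proof of \citet{tj24} builds on \citet{tj23}. Their method also addresses smooth densities and other divergences, which we do not consider. The pointwise Weyl law that they use needs care at singular orbits. At a fixed point of $G$, every eigenfunction orthogonal to the invariant ones vanishes, so the invariant spectral function has order $\lambda^{\dim(\calM)/2}$ rather than $\lambda^{d/2}$. Our proof does not rely on this law.

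Without invariances, the standard bounds for empirical measures come from nested partitions at geometrically spaced scales \citep{dudley69,blg14,wb19}; see \citet{junne26} for a recent extension to noncompact manifolds. \citet{divol21} gives a short Fourier proof for densities on the torus that are bounded above and below. Our Lemma~\ref{lem:merge} is a variant of the $W_1$ case of the bound of \citet{blg14}, and it retains their ideas of coarsening a partition and using the binomial variance. The simplification is to choose the cells by mass, one pair at a time. Then the diameters of the merged cells never have to be controlled, and no scales have to be chosen. This rule borrows from Huffman coding \citep{huffman52} and from closest-pair arguments in Euclidean optimization \citep{steele97}. We have not seen it applied to this problem.

On the geometric side, $\calM/G$ is an Alexandrov space \citep{bgp92}, and the packing numbers of such a space are asymptotically determined by its Hausdorff measure \citep{lr12}. This theory gives our Lemma~\ref{lem:spacing} up to a dimensional constant, and combining it with \citet{blg14} is another route to \eqref{eq:rate}. We give a direct proof instead. It uses Kleiner's observation about stabilizers along shortest geodesics \citep[see][Chapter 3]{ab15}, which we reprove, and the polar-coordinate argument usually used to show that a cut locus is null.

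\section{Preliminaries}

For a compact metric space $Y$, write $\calP(Y)$ for its Borel probability measures and $\Lip(Y)$ for its real 1-Lipschitz functions.

\begin{definition}
For a finite signed measure $\sigma$ on $Y$ with $\sigma(Y)=0$, let
\begin{align*}
\|\sigma\|:=\sup_{f\in\Lip(Y)}\int_Y f\,d\sigma .
\end{align*}
The 1-Wasserstein distance on $\calP(Y)$ is $W_1(\mu,\nu):=\|\mu-\nu\|$.
\end{definition}

Our setting is that of \citet{tj24}. The space $\calM$ is a compact connected smooth Riemannian manifold without boundary, with geodesic distance $\dist$, and the Lie group $G$ acts smoothly by isometries. A measure is $G$-invariant if every $\tau\in G$ preserves it.

We may assume that $G$ is compact. Indeed, the closure of its image in the isometry group of $\calM$ is a compact Lie group with the same invariant measures. This replacement leaves $\calM/G$ unchanged when the orbits are closed. When they are not, $\calM/G$ is not Hausdorff and is understood as the space of orbit closures.

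Let $\pi:\calM\to\calM/G$ be the quotient map. The distance between orbits,
\begin{align*}
\rho(\pi x,\pi y):=\min_{\tau\in G}\dist(x,\tau y),
\end{align*}
makes $\calM/G$ a compact metric space. Its \emph{principal part} is an open dense subset that is a Riemannian manifold (Appendix~\ref{app:prel}). By definition, $\dim(\calM/G)$ and $\vol(\calM/G)$ are the dimension and volume of that manifold.

\section{Main Results}

We first state the convergence rate and then examine how its constants depend on the action.

\subsection{1-Wasserstein Distance}

Given i.i.d.\ samples $X_1,\ldots,X_n\sim\mu$, spread each sample uniformly over its orbit:
\begin{align}\label{eq:est}
\tilde\mu:=\frac1n\sum_{i=1}^n\int_G\delta_{\tau X_i}\,d\tau ,
\end{align}
where $d\tau$ is the Haar probability measure. The result is a $G$-invariant probability measure.

\begin{restatable}[Convergence rate of the orbit-averaged empirical measure]{theorem}{mainthm}\label{thm:main}
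Suppose that $d:=\dim(\calM/G)\ge3$. There is a constant $B$, depending only on $\calM$ and the action, such that for every $G$-invariant $\mu\in\calP(\calM)$ and every $n\ge1$, the estimator \eqref{eq:est} satisfies
\begin{align*}
\E[W_1(\mu,\tilde\mu)]\le28\sqrt d\,\Big(\frac{\vol(\calM/G)}{n}\Big)^{1/d}+\frac{B}{\sqrt n}.
\end{align*}
If $\mu$ and $\nu$ are both invariant and each is estimated from $n$ samples, then $\E[|W_1(\tilde\mu,\tilde\nu)-W_1(\mu,\nu)|]$ is at most twice this bound.
\end{restatable}

Since $d\ge3$, the second term has lower order. Hence there is a threshold $n_0$, depending only on $\calM$ and the action, such that
\begin{align}\label{eq:clean}
\sup_{\mu\text{ invariant}}\E[W_1(\mu,\tilde\mu)]\le29\sqrt{\dim(\calM)}\,\Big(\frac{\vol(\calM/G)}{n}\Big)^{1/d}\qquad\text{for all }n\ge n_0 .
\end{align}
This is \eqref{eq:rate}, with a constant that depends on the manifold only through its dimension. The same inequality holds for all $n\ge1$ with the constant $28\sqrt d+B\vol(\calM/G)^{-1/d}$.

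\medskip
\noindent\textbf{Proof sketch for Theorem \ref{thm:main}.}
Averaging reduces the problem to the ordinary empirical measure on $\calM/G$. Let $r_k$ be the least number such that any $k+1$ orbits include two at distance at most $r_k$. Merging cells bounds the expected error by $2r_n+2\sum_{j\le n}r_j/\sqrt{jn}$. To bound $r_k$, we surround well-separated orbits by disjoint balls and compare volumes. This works directly away from the non-principal orbits. Near them, we count in $\R^d$ instead: one exponential map covers the whole quotient, and the non-principal orbits come from a compact null set. Appendix~\ref{app:proof} gives the full argument.

\subsection{Dependence on the Action}

The bound \eqref{eq:rate} is stated in \citet{tj24} without a threshold on $n$. A threshold is implicit in their proof, which absorbs the action-dependent remainder of the Weyl law into the leading term. The next example shows that it is necessary for every estimator.

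\begin{example}\label{ex:torus}
Let $\calM=(\R/\mathbb Z)^3$, and let $G$ be generated by the translation by $(1/q,0,0)$, where $q$ is a positive integer. Then $d=3$ and $\vol(\calM/G)=1/q$. Let $\mu$ and $\sigma$ be the uniform measures on the circles $\{x_2=x_3=0\}$ and $\{x_2=1/2,\ x_3=0\}$, and put
\begin{align*}
\nu:=\Big(1-\frac1{2n}\Big)\mu+\frac1{2n}\sigma .
\end{align*}
Both $\mu$ and $\nu$ are invariant for every $q$. Testing against the distance to the first circle gives $W_1(\mu,\nu)\ge1/(4n)$. Also, $\nu^{\otimes n}\ge(1-\frac1{2n})^n\mu^{\otimes n}\ge\frac12\mu^{\otimes n}$. So any estimator $T$, even one that knows $q$, satisfies
\begin{align*}
\E_\mu[W_1(\mu,T)]+\E_\nu[W_1(\nu,T)]\ge\frac12\,\E_\mu[W_1(\mu,T)+W_1(\nu,T)]\ge\frac1{8n}.
\end{align*}
A worst-case bound $C(qn)^{-1/3}$ therefore forces $q\le(16C)^3n^2$. For fixed $C$, the threshold must grow with $q$.
\end{example}

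\section{Conclusion}

Both gains from invariance in the 1-Wasserstein distance, the better exponent and the volume factor, follow from one fact about the quotient: among many orbits, two must be close. Merging light cells turns this fact into the convergence rate. The estimator needs only group averaging, and the leading constant depends only on the dimension.

\appendix

\section{Preliminaries for Proofs}\label{app:prel}

Let $G_x:=\{\tau\in G:\tau x=x\}$ be the stabilizer of $x$. A point $x$ is \emph{principal} if, for every $y\in\calM$, the group $G_x$ is conjugate to a subgroup of $G_y$. In particular, if $p$ is principal and $G_x\subseteq G_p$, then $x$ is principal.

\begin{theorem}[Principal orbit theorem; {\citealp[Chapter 3]{ab15}}]
The principal points form an open, dense, invariant set $\calM_0\subseteq\calM$. The principal part $\calM_0/G$ is a connected smooth manifold, and it has a unique Riemannian metric for which $\pi:\calM_0\to\calM_0/G$ is a Riemannian submersion.
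\end{theorem}

Write $d$ and $V$ for the dimension and volume of $\calM_0/G$. Principal orbits then have codimension $d$ in $\calM$. We have $V>0$, and we may assume $V<\infty$, since otherwise there is nothing to prove. A path in $\calM_0/G$ lifts horizontally to a path of the same length in $\calM_0$, so the Riemannian distance of $\calM_0/G$ is at least $\rho$.

We also use two textbook facts. First, a shortest path has no corners, and a shortest path from a point to a submanifold meets the submanifold orthogonally. Second, if $C$ is a compact subset of a Riemannian manifold, then for all sufficiently small $r$, every ball of radius $r$ centered in $C$ has at least half the volume of a Euclidean ball of the same radius and dimension. The second fact follows from normal coordinates and does not require completeness.

For a compact metric space $(Y,\rho)$ and $k\ge1$, define
\begin{align*}
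r_k=r_k(Y):=\max_{y_0,\ldots,y_k\in Y}\ \min_{i\ne j}\rho(y_i,y_j).
\end{align*}
Thus any $k+1$ points include two at distance at most $r_k$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\mainthm*

The first lemma bounds the sampling error in terms of the numbers $r_k$.

\begin{lemma}[Merging cells]\label{lem:merge}
Let $(Y,\rho)$ be a compact metric space, and let $\hat\theta$ be the empirical measure of $n$ i.i.d.\ samples from $\theta\in\calP(Y)$. Then
\begin{align*}
\E[W_1(\theta,\hat\theta)]\le2r_n+2\sum_{j=1}^n\frac{r_j}{\sqrt{jn}} .
\end{align*}
\end{lemma}

\begin{proof}
Put $\Delta:=\hat\theta-\theta$. For a finite Borel partition $Q$ of $Y$ with a representative $y_A$ in each cell $A$, let
\begin{align*}
\Delta_Q:=\sum_{A\in Q}\Delta(A)\,\delta_{y_A}.
\end{align*}
As initial representatives, take a maximal set with pairwise distances greater than $r_n$. It has at most $n$ points. Form the cells by assigning each point of $Y$ to its nearest representative, breaking ties in a fixed order. By maximality, every point is within $r_n$ of its representative, so $\|\Delta-\Delta_Q\|\le2r_n$.

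Suppose that the current partition $Q$ has $k\ge2$ cells, and let $j:=\lfloor k/2\rfloor$. The $j+1$ cells of least $\theta$-mass each have mass at most $1/(k-j)\le1/j$. Two of them, $A$ and $A'$, satisfy $\rho(y_A,y_{A'})\le r_j$. Replace these two by the cell $A\cup A'$ with representative $y_{A'}$, and call the new partition $Q'$. Then
\begin{align*}
\Delta_Q-\Delta_{Q'}=\Delta(A)\,(\delta_{y_A}-\delta_{y_{A'}}).
\end{align*}
None of our choices depends on the samples. So $n\hat\theta(A)$ is binomial with parameters $n$ and $\theta(A)$, and
\begin{align*}
\E\|\Delta_Q-\Delta_{Q'}\|\le r_j\,\E|\Delta(A)|\le r_j\sqrt{\frac{\theta(A)}{n}}\le\frac{r_j}{\sqrt{jn}} .
\end{align*}
Repeat until one cell remains, at which point $\Delta_Q=0$. Each value of $j$ occurs at most twice, and the triangle inequality gives the claim.
\end{proof}

The second lemma bounds $r_k$ for the quotient.

\begin{lemma}[Spacing of orbits]\label{lem:spacing}
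Suppose that $d\ge3$. There is an integer $k_0$, depending only on $\calM$ and the action, such that $r_k(\calM/G)\le2\sqrt d\,(V/k)^{1/d}$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one exponential map covers the quotient.}
Fix a principal point $p$, and identify the normal space to its orbit $Gp$ at $p$ with $\R^d$. Define
\begin{align*}
K:=\{v\in\R^d:\ |v|=\dist(\exp_pv,\,Gp)\},\qquad\Phi:=\pi\circ\exp_p:K\to\calM/G .
\end{align*}
The set $K$ is compact. Since $\exp_p$ is smooth and $\pi$ is 1-Lipschitz, $\Phi$ is $L$-Lipschitz for some $L>0$. It is also onto. Indeed, on any orbit choose a point $x$ nearest to $p$. Then $\dist(x,p)=\dist(x,Gp)$, so a shortest geodesic $[0,1]\to\calM$ from $p$ to $x$ is normal to $Gp$, and its initial velocity lies in $K$.

\smallskip
\emph{Step 2: the non-principal orbits come from a null set.}
Let $Z:=\{v\in K:\exp_pv\notin\calM_0\}$, which is compact. Take a nonzero $v\in K$ and $0<t<1$, and write $\gamma(s):=\exp_p(sv)$. Suppose that $\tau\in G$ fixes $\gamma(t)$. Following $\tau\gamma$ on $[0,t]$ and then $\gamma$ on $[t,1]$ gives a path of length $|v|$ from $Gp$ to $\gamma(1)$. Since $v\in K$, this path is shortest, so it has no corner. The geodesics $\tau\gamma$ and $\gamma$ therefore have the same position and velocity at time $t$. Hence they coincide, and $\tau p=p$.

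This proves $G_{\gamma(t)}\subseteq G_p$, so $\gamma(t)$ is principal and $tv\notin Z$. Each ray from the origin thus meets $Z$ at most once. By polar coordinates, $Z$ has Lebesgue measure zero.

\smallskip
\emph{Step 3: counting disjoint balls.}
Let $Z_\eta\subseteq\R^d$ denote the open $\eta$-neighborhood of $Z$. As $Z$ is compact and null, we can fix $\eta>0$ with $\vol(Z_{2\eta})\le V/L^d$. The set $C:=\Phi(K\setminus Z_\eta)$ is a compact subset of $\calM_0/G$.

Put $r:=\sqrt d\,(V/k)^{1/d}$. A Euclidean ball of radius $r$ contains a cube of side $2r/\sqrt d$, so its volume is at least $2^dV/k\ge8V/k$. Choose $k_0$ so large that, for $k\ge k_0$, we have $r\le L\eta$ and every Riemannian ball of radius $r$ in $\calM_0/G$ centered in $C$ has volume at least $4V/k$.

Suppose that $k\ge k_0$ and $r_k>2r$. By Step 1, there are $v_0,\ldots,v_k\in K$ whose images under $\Phi$ have pairwise distances greater than $2r$.
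\begin{itemize}
\item For the indices with $v_i\notin Z_\eta$, the Riemannian balls of radius $r$ about the points $\Phi(v_i)$ are disjoint in $\calM_0/G$. Each has volume at least $4V/k$, so there are at most $k/4$ such indices.
\item For the indices with $v_i\in Z_\eta$, the Euclidean balls of radius $r/L$ about the points $v_i$ are disjoint and lie in $Z_{2\eta}$. Each has volume at least $8V/(kL^d)$, so there are at most $k/8$ such indices.
\end{itemize}
Hence $k+1\le k/4+k/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta$ be the image of $\mu$ under $\pi$, and let $\hat\theta$ be the empirical measure of $\pi X_1,\ldots,\pi X_n$. For $f\in\Lip(\calM)$, define $\bar f(\pi x):=\int_Gf(\tau x)\,d\tau$. Because $G$ acts by isometries, $\bar f\in\Lip(\calM/G)$. Invariance of $\mu$ gives $\int f\,d\mu=\int\bar f\,d\theta$, and \eqref{eq:est} gives $\int f\,d\tilde\mu=\int\bar f\,d\hat\theta$. Therefore,
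\begin{align*}
W_1(\mu,\tilde\mu)\le W_1(\theta,\hat\theta)\le D:=\diam(\calM/G).
\end{align*}

Set $a:=2\sqrt d\,V^{1/d}$ and $B:=4D\sqrt{k_0}$. If $n<k_0$, then $D\le B/\sqrt n$ and we are done. Otherwise, apply Lemma~\ref{lem:merge}, using $r_j\le aj^{-1/d}$ for $j\ge k_0$ (Lemma~\ref{lem:spacing}) and $r_j\le D$ for $j<k_0$:
\begin{align}\label{eq:sum}
\E[W_1(\mu,\tilde\mu)]
\le2an^{-1/d}+\frac{2a}{\sqrt n}\sum_{j=1}^nj^{-1/2-1/d}+\frac{2D}{\sqrt n}\sum_{j<k_0}j^{-1/2}
\le14an^{-1/d}+\frac B{\sqrt n}.
\end{align}
The last inequality uses $\sum_{j=1}^mj^{\beta-1}\le m^\beta/\beta$, with $\beta=1/2-1/d\ge1/6$ and with $\beta=1/2$. This is the first claim. The second follows from
\begin{align*}
|W_1(\tilde\mu,\tilde\nu)-W_1(\mu,\nu)|\le W_1(\mu,\tilde\mu)+W_1(\nu,\tilde\nu).\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{remark}
The gain in the exponent needs no threshold. The set $K$ lies in the ball of radius $D$ in $\R^d$. So $k+1$ orbits at pairwise distances at least $r_k>0$ give $k+1$ disjoint open balls of radius $r_k/(2L)\le D$ inside the ball of radius $2D$. Hence $r_k\le4LDk^{-1/d}$ for every $k\ge1$, and the calculation in \eqref{eq:sum} yields $\E[W_1(\mu,\tilde\mu)]\le56LDn^{-1/d}$ for every $n\ge1$. Here $D\le\diam(\calM)$, and by compactness $L$ can be chosen to depend only on $\calM$.
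\end{remark}

\end{document}
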